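# Three-State Evolutionary Trees with Singular Transition Matrices can be Learned in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cryan, Goldberg and Goldberg proved that two-state Markov Evolutionary Trees can be PAC-learned in polynomial time. Mossel and Roch showed that singular transition matrices obstruct an extension to larger alphabets: with four states, matrices of rank two can encode parity with noise. We show that with three states such matrices are harmless. We give a polynomial-time PAC-learning algorithm for bifurcating three-state trees whose transition matrices are singular. The topology is unknown and no parameter has to be bounded away from any value, so the class strictly contains all two-state trees. We also show that, in the statistical query model, no other interaction between three binary characters can be added to the two-state model without losing polynomial-time learnability.

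## 1 Introduction

A *j-state Markov Evolutionary Tree* (MET), in the General Markov Model of Steel [14], is a rooted tree with a distribution on $j$ letters at the root and a $j\times j$ stochastic matrix on each edge. The root draws a letter, and every other vertex draws its letter from the row selected by its parent's letter. A sample is the string $X=(X_1,\dots,X_n)$ of letters at the leaves. Following Kearns et al. [10], a learner must use samples to produce a hypothesis whose distribution is close to that of $X$. We write $\|\cdot\|$ for the $L_1$ norm, and $\mathrm{var}(M,M')$ for the $L_1$ distance between the distributions of two METs.

Cryan, Goldberg and Goldberg [6] solved this problem for $j=2$, with no restriction on the topology or the parameters. We extend their theorem to a class of three-state trees.

Call a MET a *rank-two MET* if every vertex has at most three neighbours and every transition matrix has rank at most two. For $j=3$, the second condition says that the matrices are singular. Every two-state MET becomes a three-state rank-two MET once we split its high-degree vertices with identity edges and add an unused letter.

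**Theorem 1** *There is a randomised algorithm which, given $\epsilon,\delta\in(0,1)$ and samples from any three-state rank-two MET $M$ with $n$ leaves and unknown topology, runs in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ and, with probability at least $1-\delta$, outputs a MET $M'$ with $\mathrm{var}(M,M')\le\epsilon$.*

The hypothesis $M'$ has polynomially many states at its internal vertices, so it can be sampled and evaluated in polynomial time.

Theorem 1 is a combination of two results. For random variables $Y$ and $Y'$, let $P_Y$ denote the law of $Y$, and define their *dependence* by
$$\mathrm{dep}(Y,Y')=\|P_{(Y,Y')}-P_Y\otimes P_{Y'}\|.$$
For sets of leaves, $\mathrm{dep}(A,B)$ means $\mathrm{dep}(X_A,X_B)$. The first result holds for every alphabet.

**Theorem 2** *Given $\tau,\delta\in(0,1)$ and samples from any $j$-state rank-two MET, one can find the following in time $\mathrm{poly}(n,j,1/\tau,\log(1/\delta))$, with probability at least $1-\delta$:*

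- *a partition of the leaves in which any two parts have dependence at most $2\tau$;*
- *for each part $W$, a MET whose distribution is within $\tau$ of the law of $X_W$.*

The second result is where three states are needed. A parity shows that it fails for four.

**Theorem 3** *There is a constant $c>0$ with the following property. Partition the leaves of a three-state rank-two MET in any way. If any two parts have dependence at most $c\epsilon^9/n^{26}$, then the distribution of the MET is within $\epsilon$ of the product of the distributions of the parts.*

The algorithm of [6] examines only triples of leaves. In our class, marginals of bounded order do not suffice. Let $y_1$ be a uniform sign. For $i=1,\dots,k$, let $x_i$ and $y_{i+1}$ be equal uniform signs if $y_i=1$, and independent uniform signs otherwise. Each step uses one vertex with three states ("both $+$", "both $-$", "independent"), and consecutive steps communicate through one bit. Observe $y_1,x_1,\dots,x_k,y_{k+1}$.

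Relative to the uniform distribution, the joint density is $\prod_i(1+x_iy_{i+1}(1+y_i)/2)$. After averaging over the hidden signs, the only term containing $y_1$ is $2^{-k}y_1x_1\cdots x_ky_{k+1}$. Replacing $y_1$ by an independent sign therefore changes no proper marginal, yet it moves the distribution by $2^{-k}$.

Our result has three limitations. It does not settle the whole three-state model, in which matrices of rank three are also allowed. The hypothesis is not itself a three-state MET. Finally, the exponent in the running time is a large absolute constant which we have not computed, so we do not improve the sample bounds for two states.

Subsection 1.1 compares these theorems with earlier results, and Subsection 1.2 outlines the algorithm. Subsection 1.3 explains in what sense the class in Theorem 1 is maximal.

### 1.1 Earlier Work and How This Paper Relates to It

The closest work is [6]. From it we take the plan of dividing the leaves into nearly independent sets and recovering a contraction of the topology of each set. Daskalakis, Mossel and Roch [7] developed this plan for topology reconstruction. Choo, Dagan, Daskalakis and Kandiros [4] obtained a much better sample bound than [6] for symmetric two-state trees.

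For larger alphabets, Mossel and Roch [11] gave a polynomial-time algorithm under three conditions. The absolute determinants of the transition matrices must exceed a positive constant, they must be at most $1-1/\mathrm{poly}(n)$, and all state probabilities must be at least $1/\mathrm{poly}(n)$. They also encoded noisy parity in a four-state model whose matrices have rank two. They identified matrices which are singular, but of rank greater than one, as the apparent source of hardness. These are the matrices allowed by Theorem 1.

Feldman, O'Donnell and Servedio [8] learned mixtures of a constant number of product distributions, which are METs with a star topology. Rank tests for recovering a tree, such as those of Anandkumar et al. [1], require quantitative non-degeneracy. So does Cohen's recent algorithm for tree tensor network states [5]. We know of no earlier polynomial-time algorithm for the class in Theorem 1.

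Three further ideas are borrowed. Step 3 uses the symbolic ultrametrics of Böcker and Dress [3]. Seigal and Montúfar [13] characterised mixtures of three product distributions on three bits by a sign condition, and Lemma 21 uses a quantitative special case of that connection. Lemma 20 is in the spirit of Schapire's use of first-order influences to learn probabilistic read-once formulas [12].

### 1.2 An Outline of the Method

The algorithm builds *groups* of leaves by merging two groups at a time. It measures the dependence between whole groups, which lets it find correlations of high order. It always makes the strongest merge available to the current group. An exact identity then ensures that different groups occupy disjoint parts of the target tree.

Each group carries an exact contraction of its topology. To merge two groups, we guess where the path between them meets each contraction, and cut the two groups into subtrees near these points. A small random reweighting of the samples makes all of these subtrees pairwise correlated. Moments of order three then verify the guess and give the new contraction. Every such decision concerns true subtrees of the target, so errors from earlier merges are not amplified.

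When merging stops, the groups are nearly pairwise independent. To prove that they are nearly mutually independent, we show that a three-state vertex with independent inputs acts monotonically on at least one of them.

### 1.3 Three-State Trees and Noisy Parities

Let $\Gamma$ be a set of nonnegative $2\times2\times2$ arrays. A *$\Gamma$-tree* is a tree whose internal vertices have degree three. Each leaf has a bit. Each internal vertex has one bit for each incident edge, and an array indexed by these three bits. The array is either a member of $\Gamma$ or the indicator that the bits are equal. Each edge has an arbitrary nonnegative $2\times2$ matrix, indexed by the bits at its ends.

The probability of an assignment is proportional to the product of all the selected entries, and the leaves are observed. When $\Gamma$ is empty this is the two-state model.

The *nonnegative rank* of an array is the least number of nonnegative rank-one arrays that sum to it. A *statistical query* algorithm [9] sees the distribution only through estimates of expectations of bounded functions. Our algorithm is of this kind. The following theorem is proved in the Appendix.

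**Theorem 4** *If every array in $\Gamma$ has nonnegative rank at most three, then $\Gamma$-trees can be learned from statistical queries in time $\mathrm{poly}(n,1/\epsilon)$. Otherwise, for some $\epsilon=1/\mathrm{poly}(n)$, every statistical query algorithm with inverse polynomial tolerance needs $n^{\Omega(\log n)}$ queries.*

## 2 The Algorithm

The rows of a stochastic matrix of rank at most two lie on a line segment, so the matrix factors through a bit. After suppressing vertices of degree two, we may therefore regard the target as an unrooted tree $T$ whose internal vertices have degree three. Each edge carries a hidden bit, given which its two sides are independent. The three bits around a vertex are independent given the state of that vertex.

The *span* of a set $W$ of leaves is the smallest subtree of $T$ containing $W$. Suppressing its vertices of degree two gives a tree $T(W)$ with the same properties as $T$. A *clade* of $T(W)$ is the set of leaves on one side of an edge, and its *subtree* is that side.

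The letter $c$ denotes small positive absolute constants, not necessarily the same at each occurrence. We choose the following parameters in order:
$$\kappa=\frac{\tau}{n^2},\qquad \xi=\frac{c\tau\kappa}{n},\qquad \rho,\qquad \iota=\frac{c\xi\rho^3}{n^2},\qquad \theta=c\iota\rho^3,\qquad \iota'=\frac{c\theta\rho^3}{n}.$$
Here $\rho$ is the inverse polynomial in $n$, $j$ and $1/\tau$ supplied by Lemma 13.

The algorithm estimates polynomially many expectations of bounded functions to inverse polynomial accuracy, each from fresh samples. By Hoeffding's inequality, all of the estimates are accurate with probability at least $1-\delta/2$. We assume this from now on.

Dependence is at most $2$, and it cannot increase when either argument is passed through a function or a channel. If a joint law changes by $x$ in norm, its dependence changes by at most $3x$.

**Observation 5** *Suppose that an edge with bit $b$ separates $Y$ from $Y'$. Let $\Delta_Y$ be the law of $Y$ given $b=1$ minus its law given $b=0$. Then $P_{(Y,Y')}-P_Y\otimes P_{Y'}=\mathrm{Var}(b)\,\Delta_Y\otimes\Delta_{Y'}$, so*
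$$\mathrm{dep}(Y,Y')=\mathrm{Var}(b)\,\|\Delta_Y\|\,\|\Delta_{Y'}\|.\tag{1}$$
*In particular, if the edge separates $Y$ and $Z$ from $Y'$ and $Z'$, then*
$$\mathrm{dep}(Y,Y')\,\mathrm{dep}(Z,Z')=\mathrm{dep}(Y,Z')\,\mathrm{dep}(Z,Y').\tag{2}$$

A pair of random variables is *$x$-thin* if its joint table is within $x$, in norm, of a matrix of rank at most two. A cut $(A,B)$ of a set of leaves is $x$-thin if $(X_A,X_B)$ is. The cut defined by an edge is $0$-thin, and thinness passes to functions of the two sides.

**Observation 6** *If $(Z,Z')$ is $x$-thin, then*
$$P_{(Z,Z')}=P_Z\otimes P_{Z'}+\phi\otimes\psi+E,$$
*where the entries of $\phi$ and of $\psi$ sum to zero and $\|E\|=O(x)$. Hence a matrix of covariances between functions of $Z$ and functions of $Z'$, all bounded by $1$, has $2\times2$ minors of size $O(x)$.*

**Proof:** We may assume that $x\le1/3$. Rescale the approximating matrix $R$ to have total $1$, which moves it by $O(x)$. Subtracting the product of its two marginals leaves a matrix of rank at most one with zero row and column sums. That product is within $O(x)$ of $P_Z\otimes P_{Z'}$. □

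The next lemma says that one side of a thin cut can be replaced by any informative function of that side.

**Lemma 7** *Let $(Z,Z')$ be $x$-thin, and let $Y$ be a function of $Z$ with $\mathrm{dep}(Y,Z')\ge\lambda>0$. For all functions $V$ and $V'$ of $Z'$,*
$$\mathrm{dep}((Z,V),V')=O\!\left(\frac{\mathrm{dep}((Y,V),V')+x}{\lambda}\right).$$

**Proof:** Use Observation 6. We may assume that $\|E\|\le\lambda/2$, since otherwise the bound is trivial. Let $\phi_Y$ be the image of $\phi$ under $Y$. Then $\|\phi_Y\|\|\psi\|\ge\lambda/2$ and $\|\phi\|\|\psi\|\le3$, so $\|\phi\|\le6\|\phi_Y\|/\lambda$.

For a signed measure $\nu$ on the values of $Z'$, let $L\nu=\nu_{(V,V')}-\nu_V\otimes P_{V'}$. The map $L$ has norm at most $2$. With $d=\mathrm{dep}((Y,V),V')+2\|E\|$, we have
$$\|P_Y\otimes LP_{Z'}+\phi_Y\otimes L\psi\|\le d.$$
Summing over $Y$ gives $\|LP_{Z'}\|\le d$, and hence $\|\phi_Y\|\|L\psi\|\le2d$. The quantity to be bounded is at most $\|LP_{Z'}\|+\|\phi\|\|L\psi\|+2\|E\|$, which is $O(d/\lambda)$. □

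We now define the statistics used to find topologies. Let $B_0,\dots,B_k$ be a partition of $W$. A *probe* consists of a weight $t_i\ge1$ and a *feature* $z_i\in\{0,1\}$ for each $i$, both functions of $X_{B_i}$. We require that $t=\prod_it_i\le2$. Let $\tilde P$ be the law of $X_W$ reweighted in proportion to $t$, and let $\bar z_i=z_i-\tilde{\mathbb E}z_i$. We also require that $c_i=\tilde{\mathbb E}[\bar z_0\bar z_i]$ satisfies $|c_i|\ge\rho$ for all $i\ge1$.

We call $B_0$ the *root* of the probe. The *label* of two distinct indices $i,l\ge1$ is
$$\ell(i,l)=\frac{1}{c_ic_l}\left(\tilde{\mathbb E}[\bar z_i\bar z_l],\ \tilde{\mathbb E}[\bar z_0\bar z_i\bar z_l]\right)\in\mathbb R^2.$$
Labels are compared in the maximum norm. For a cut which splits no $B_i$, passing between the original law and $\tilde P$ preserves rank and changes thinness by a factor of at most $2$.

When the $B_i$ are clades, the vertices outside their subtrees are called *central*. The *branches* of a connected set of internal vertices are the leaf sets of the components left by deleting it. The two ends of an internal edge have four branches, two at each end. The *crossing cuts* of the edge are the other two ways of dividing these branches into two pairs.

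**Lemma 8** *Suppose that $B_0,\dots,B_k$ are clades of $T(W)$, and fix a probe.*

*(a) The label $\ell(i,l)$ depends only on the central vertex at which the paths from $B_0$, $B_i$ and $B_l$ meet. We call it the label of that vertex.*

*(b) If the labels in a connected set of central vertices are within $x$ of one another, then every union of its branches forms an $O(nx/\rho^3)$-thin cut of $W$.*

*(c) If the labels of two adjacent central vertices differ by at least $x>0$, then the edge between them has a crossing cut which is not $c\rho^3x$-thin.*

**Proof:** Root the tree at $B_0$. For a rooted clade $A$ which is a union of sets $B_i$, let $p_A$ be the law of $X_A$ under $\tilde P$, and let $q_A(a)=\tilde{\mathbb E}[\bar z_0\mathbf 1_{X_A=a}]$. The entries of $q_A$ sum to zero, and $\rho\le\|q_A\|\le1$. The centred table of the cut $(A,W\setminus A)$ has rank one, and $q_A$ lies in its column space. Hence
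$$\tilde P=p_A\otimes p_{W\setminus A}+q_A\otimes w_A,\qquad \|w_A\|\le2/\rho,\tag{3}$$
where $p_{W\setminus A}$ is the other marginal.

(a) Let a central vertex have clade $A$ and child clades $A_1$ and $A_2$. Abbreviate their functions to $p_1,q_1,p_2,q_2$. By Equation 3 for the children, $p_A$ and $q_A$ lie in $\mathrm{span}(p_1,q_1)\otimes\mathrm{span}(p_2,q_2)$. Summing out either child determines all but one coefficient of each:
$$p_A=p_1p_2+\alpha\,q_1q_2,\qquad q_A=q_1p_2+p_1q_2+\beta\,q_1q_2.\tag{4}$$
If $B_i\subseteq A_1$ and $B_l\subseteq A_2$, then summing against $\bar z_i\bar z_l$ gives $\ell(i,l)=(\alpha,\beta)$.

(b) We may assume that $nx\le\rho^2$. Fix one of the labels $(\alpha,\beta)$, and consider the two-dimensional commutative algebra
$$\mathbb A=\mathbb R[\omega]/(\omega^2-\beta\omega-\alpha).$$
Put $e_A=p_A+q_A\omega$, and give $\mathbb A$-valued functions the norm $\|p+q\omega\|=\|p\|+\|q\|$. Since $|\alpha|,|\beta|\le\rho^{-2}$, functions of disjoint sets of leaves satisfy $\|ee'\|\le2\rho^{-2}\|e\|\|e'\|$. By Equation 4, $\|e_A-e_{A_1}e_{A_2}\|\le2x$ at each vertex of the set.

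Start with $H=e_{A^*}$, where $A^*$ is the clade of the top vertex of the set. Working downwards, replace one factor $e_A$ of $H$ at a time by $e_{A_1}e_{A_2}$. The values of $e_A$ sum to $1$. The product of the other factors is therefore a marginal of $H$, and has norm at most $\|H\|$. Thus each replacement changes $H$ by at most $4x\rho^{-2}\|H\|$. Initially $\|H\|\le2$, and there are at most $n$ replacements, so the total change is $O(nx/\rho^2)$.

At the end, $H$ is the product of $e_B$ over the lower branches $B$. Substitute $H$ for $e_{A^*}$ in Equation 3. The result is within $O(nx/\rho^3)$ of $\tilde P$. It has rank at most two across every cut between branches, because the product over any set of lower branches takes values in $\mathbb A$.

(c) Renumber so that $B_1$ and $B_2$ meet at the lower vertex, with label $(\alpha,\beta)$, and $B_1$ and $B_3$ meet at the upper vertex, with label $(\alpha',\beta')$. The covariances of $(\bar z_0,\bar z_1,\bar z_0\bar z_1)$ with $\bar z_2$ and with $\bar z_3$ are
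$$c_2(1,c_1\alpha,c_1\beta)\quad\text{and}\quad c_3(1,c_1\alpha',c_1\beta').$$
Some $2\times2$ minor has absolute value at least $\rho^3x$. Apply Observation 6 to the crossing cut which separates $B_0,B_1$ from $B_2,B_3$. □

A *group* is a set $W$ of leaves built from single leaves by merges. It carries two kinds of data.

- **Witnesses.** For every merge of sets $A$ and $B$ in its history, it has $0/1$ functions $f$ of $X_A$ and $g$ of $X_B$ with $\mathrm{dep}(f,g)=4|\mathrm{cov}(f,g)|\ge\tau/2$.
- **A skeleton.** This is a tree obtained from $T(W)$ by contracting internal edges. We call its vertices *nodes*. Every surviving internal edge must be *rigid*, meaning that it has a crossing cut in $T(W)$ which is not $\theta$-thin. Every internal node must be *flat*, meaning that its branches admit a probe whose labels are all within $6n\iota$ of one another.

By Lemma 8(b) and the choice of $\iota$, every union of branches of a node forms a $\xi$-thin cut.

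**Observation 9** *For every partition of a group into at least two parts, some merge in its history joined two sets lying inside two different parts. Those two parts contain a witness pair, and so have dependence at least $\tau/2$.*

**Proof:** Take a smallest set in the history which is not contained in one part. □

Steps 1–4 form a procedure $\mathrm{Join}(U,G)$, which is called by the main loop in Step 5. Its guarantee is as follows.

**Lemma 10** *Let $U$ and $G$ be groups with vertex-disjoint spans, and let $W=U\cup G$. In polynomial time, $\mathrm{Join}(U,G)$ either declines or returns:*

- *a skeleton of $W$;*
- *a MET within $\tau$ of the law of $X_W$;*
- *a number $\hat d$ within $\kappa/12$ of $\mathrm{dep}(U,G)$;*
- *if $\hat d\ge\tau$, a witness pair for the merge of $U$ and $G$.*

*If $\mathrm{dep}(U,G)\ge\tau$, it declines with probability at most $\delta/(2n^5)$.*

Since the spans are disjoint, some edge of $T(W)$ separates $U$ from $G$. If $|U|\ge2$, its end on the side of $U$ subdivides an edge of $T(U)$. We call this end the *port* of $U$. The port of $G$ is defined in the same way.

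### 2.1 Step 1: Divide the two groups into units

Choose a node $u$ of the skeleton of $U$, and take the ball of nodes within distance two of $u$. The *units* of $U$ are the individual leaves in the ball and the clades beyond the edges which leave the ball. They partition $U$.

Each unit $C$ gets a feature $z_C$. If $|U|\ge2$, this is the witness in $C$ given by Observation 9 for the partition $(C,U\setminus C)$. If $U$ is a single leaf, it is the indicator of a chosen letter. Do the same for $G$.

The procedure tries all choices. A choice is *correct* if the following hold for $U$, and likewise for $G$.

- If $|U|\ge3$, then $u$ is internal, and the edge containing the port is contracted into $u$ or is incident to $u$.
- If $|U|=1$, then $\mathrm{dep}(z_U,X_G)\ge\mathrm{dep}(U,G)/j$.

A correct choice exists (for the letter, use Equation 1). For a correct choice, every unit is a clade of $T(W)$.

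Consider a family of random variables which are functions of disjoint clades of a tree. It is *$\lambda$-linked* if, whenever an edge outside the subtrees of these clades has members on both sides, the two subfamilies have dependence at least $\lambda$.

**Lemma 11** *Let $A$ and $B$ be complementary clades, and let $\mathcal A$ and $\mathcal B$ be nonempty families inside $A$ and $B$. If $\mathcal A\cup\{X_B\}$ is $\lambda$-linked and $\mathcal B\cup\{X_A\}$ is $\mu$-linked, then $\mathcal A\cup\mathcal B$ is $c\lambda\mu$-linked.*

**Proof:** Equation 2 gives $\mathrm{dep}(\mathcal A,\mathcal B)\ge\lambda\mu/2$. Up to symmetry, every other split separates a subfamily $\mathcal A_1$ from $\mathcal B\cup\mathcal A_2$, where $\mathcal A=\mathcal A_1\cup\mathcal A_2$. By Lemma 7,
$$\lambda\le\mathrm{dep}((X_B,\mathcal A_2),\mathcal A_1)=O\big(\mathrm{dep}((\mathcal B,\mathcal A_2),\mathcal A_1)/\mu\big).\qquad\square$$

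**Lemma 12** *Suppose that $\mathrm{dep}(U,G)\ge\tau$ and the choice is correct. Then any two units belong to a set of at most $K=432$ units whose features are $\lambda_0$-linked in $T(W)$, where $\lambda_0=c(\tau/j)^{O(1)}$.*

**Proof:** Consider first an internal node of the skeleton of $U$. By Observation 9 it has two branches $B$ and $B'$ with $\mathrm{dep}(B,B')\ge\tau/2$. Call them its *special* branches. Any other branch $B''$ has $\mathrm{dep}(U\setminus B'',B'')\ge\tau/2$.

The cut between $U\setminus(B'\cup B'')$ and $B'\cup B''$ is $\xi$-thin. Apply Lemma 7 with $Y=X_B$, $V=X_{B'}$ and $V'=X_{B''}$. As $\xi$ is a sufficiently small multiple of $\tau^2$, we get $\mathrm{dep}(B\cup B',B'')\ge c\tau^2$. It follows that every set of branches containing the special ones is $c\tau^2$-linked, since an edge which splits the set either separates $B$ from $B'$ or separates some $B''$ from both.

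Now let $|U|\ge2$. Mark those of the two given units which lie in $U$, and mark one unit on each side of the port. At $u$, keep the special branches and the branches containing marked units. Follow each kept branch through the ball. At each internal node reached, keep the special branches, those containing marked units, and the one leading back to $u$. At most six kept branches lead outwards from any node, so at most $6^3$ units are reached.

Combine the families at these nodes by Lemma 11. Then use the same lemma to replace each unit $C$ by $z_C$, noting that $\{z_C,X_{U\setminus C}\}$ is $\tau/2$-linked. (If $|U|=2$, start from the two leaves.) This takes a bounded number of applications. It gives a family $\mathcal J$ of features which includes the marked units and is $\lambda$-linked in $T(U)$, with $\lambda=c\tau^{O(1)}$.

The port divides $U$ into two clades of $T(W)$, and the parts of $\mathcal J$ in these clades have dependence at least $\lambda$. Applying Lemma 7 to each clade in turn gives $\mathrm{dep}(\mathcal J,X_G)\ge c\lambda^2\tau$. So $\mathcal J\cup\{X_G\}$ is $c\lambda^2\tau$-linked in $T(W)$. If $|U|=1$, then $\{z_U,X_G\}$ is $\tau/j$-linked by correctness.

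Construct the corresponding family for $G$, and apply Lemma 11 once more. □

### 2.2 Step 2: Reweight the samples and check the units

Give each unit $C$ the weight $t_C=1+r_Cz_C$, where the $r_C$ are independent and uniform in $[0,\gamma]$. The number $\gamma\le1/(2n)$ is fixed in the next lemma.

**Lemma 13** *There are inverse polynomials $\gamma$ and $\rho$ in $n$, $j$ and $1/\tau$ such that, under the hypotheses of Lemma 12, with probability at least $1/2$ the features of any two units have covariance at least $2\rho$ in absolute value under $\tilde P$.*

**Proof:** Fix two features $z$ and $z'$. Let $\Phi(r)$ be the determinant of the $2\times2$ matrix with entries $\mathbb E[t\,\mathbf 1_{z=y,\,z'=y'}]$. It equals $(\mathbb Et)^2$ times their covariance under $\tilde P$, and it has degree at most two in each $r_C$. Let $\mathcal J$ be the family given by Lemma 12, and first set $r_C=0$ outside $\mathcal J$.

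The law of $\mathcal J$ is specified by a tree with at most $K$ leaves, rooted at $z$, together with probability tables for its edge bits and features. We claim that, for any such tables, $\Phi$ is a nonzero polynomial provided that every edge has positive dependence across it.

To see this, write the matrix as a product along the path from $z$ to $z'$. The factors at the two ends are nonsingular, since otherwise $z$ or $z'$ would be independent of the other features. A vertex on the path contributes a factor $s_0N_0+s_1N_1$. Here $N_y$ gives the probability of the next bit on the path and of value $y$ for the side bit, conditional on the previous bit. The polynomial $s_y$ is the expected weight of the side subtree given $y$.

Both $s_0$ and $s_1$ have constant term $1$, and they differ because the side edge has positive dependence. So they are linearly independent. If every combination of $N_0$ and $N_1$ were singular, their rows or their columns would all lie on one line. One of the two adjacent edges of the path would then have zero dependence. Thus $\det(s_0N_0+s_1N_1)$ is a nonzero quadratic form in $s_0$ and $s_1$. Factoring it over $\mathbb C$ shows that it is a nonzero polynomial in $r$. This proves the claim.

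We now use the Łojasiewicz inequality [2, Corollary 2.6.7]: if $F$ and $F'$ are continuous semialgebraic functions on a compact semialgebraic set, and $F'$ vanishes wherever $F$ does, then $|F'|^N=O(|F|)$ for some $N$. Take the set of all tables. Let $F$ be the largest absolute coefficient of $\Phi$, and let $F'$ be the least dependence across an edge. There are only finitely many trees with at most $K$ leaves, so the constants are absolute. Hence $\Phi$ has a coefficient of absolute value at least $a=c\lambda_0^N$.

Put $\gamma=ca/n$. Giving the variables outside $\mathcal J$ any values in $[0,\gamma]$ changes this coefficient by $O(n\gamma)\le a/2$.

A univariate quadratic with a coefficient of absolute value $a'$ has absolute value at least $ca'(\gamma s)^2$ outside a fraction $s$ of $[0,\gamma]$. Apply this to the variables of $\mathcal J$ one at a time. We get $|\Phi|\ge(a/2)(c\gamma^2s^2)^K$, except with probability $Ks$. Take $s=1/(Kn^2)$, use $\mathbb Et\le2$, and sum the failure probabilities over all pairs of units. □

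(The $r_C$ may be rounded to a sufficiently fine grid, at the cost of halving $\rho$.)

The procedure now makes two tests.

- **Test 1.** Estimate all covariances between features under $\tilde P$, within $\rho/2$. Every estimate must have absolute value at least $3\rho/2$.
- **Test 2.** For each unit $C\subset U$ with more than one leaf, take $C$ as the root and fix a unit $D$ of $G$. Estimate the labels $\ell(D,C')$, within $\iota'$, for all other units $C'$ of $U$. Two of these estimates must differ by more than $2\iota'$. Do the same with $U$ and $G$ exchanged.

After Test 1, the weights and features form a probe for every choice of root. The procedure tries $O(\log(n/\delta))$ reweightings for each choice in Step 1. It continues with the first attempt which passes both tests, and declines if there is none.

**Lemma 14** *If an attempt passes both tests, then no port lies in the subtree of a unit with more than one leaf, or on the edge defining such a unit. In particular, all units are clades of $T(W)$. If $\mathrm{dep}(U,G)\ge\tau$, then an attempt with a correct choice passes with probability at least $1/2$.*

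**Proof:** Suppose that the port lies in the subtree of $C\subset U$ or on its edge. Then $C\cup G$ is a clade of $T(W)$, and this cut splits no unit. The vectors of covariances of $(\bar z_C,\bar z_D,\bar z_C\bar z_D)$ with the various $\bar z_{C'}$ are therefore proportional. So all the labels $\ell(D,C')$ are equal, and Test 2 fails.

Now take a correct choice. By Lemma 13, Test 1 passes with probability at least $1/2$. Suppose that it does. A unit $C\subset U$ with more than one leaf hangs from the end of a path $u,u_1,u_2$ of internal nodes. The edge $(u_1,u_2)$ is rigid, does not contain the port, and lies on the path from $C$ to $G$. Each of its two ends is therefore the meeting vertex of $C$, $D$ and some unit $C'$ of $U$.

If these two labels were within $4\iota'$, Lemma 8(b) would make both crossing cuts $\theta$-thin in $W$, and hence in $U$. This contradicts rigidity, so Test 2 passes. □

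### 2.3 Step 3: Construct a skeleton of the union

Fix one unit as the root, and estimate all labels within $\iota$. Call two pairs of units adjacent if their estimated labels are within $4\iota$. Give each connected component of this relation its own *colour*.

By Lemma 8(a), pairs with the same meeting vertex get the same colour, so each central vertex has a colour. Vertices of different colours have labels more than $2\iota$ apart. There are fewer than $n$ central vertices, so vertices of the same colour have labels within $6n\iota$.

Contract every edge between central vertices of the same colour. As in [3], the resulting tree can be computed from the colours of the pairs. Let $I$ be the set of units below one of its nodes, and let $\chi$ be the colour of that node. The graph on $I$ formed by pairs whose colour is not $\chi$ has the children of the node as its components. For any other colour in place of $\chi$, the graph is connected, since it contains every pair drawn from two different children. We can thus identify $\chi$ and the children, and recurse.

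Inside each unit, retain the old skeleton.

**Lemma 15** *The resulting tree is a skeleton of $W$.*

**Proof:** By Lemma 14 it is a contraction of $T(W)$. The surviving edges between central vertices are rigid by Lemma 8(c) and the choice of $\theta$. Each new node is flat: give each branch the product of the weights of its units and the feature of one of them, using the root unit for the root branch.

Every other internal edge lies inside a unit or defines one, and so contains no port. It keeps its two ends, and its four branches can only grow. It remains rigid because thinness passes to marginals. Each old node inside a unit keeps its vertices and its probe. □

### 2.4 Step 4: Fit a MET to the union

Refine the skeleton to a binary tree in which $(U,G)$ is the cut of an edge, and root it in the middle of that edge. This is possible because $(U,G)$ is the cut of an edge of $T(W)$. Every rooted clade $A\ne W$ of the refined tree forms a $\xi$-thin cut of $W$.

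Working upwards, we define a summary $Z_A$, which is a function of $X_A$. For a leaf, $Z_A=X_A$. Otherwise let $Y_A$ be the pair of summaries of the children of $A$. If $A$ is $U$, $G$ or $W$, put $Z_A=Y_A$.

In the remaining case, say $A\subsetneq U$. Observation 9 gives witnesses $f$ in $A$ and $g$ in $U\setminus A$. Estimate $m=\mathbb E[g\mid Y_A]$ by a function $\hat m$ of $Y_A$, with values in $[0,1]$, such that $\mathbb E|\hat m-m|\le\xi$. Let $Z_A$ be $\hat m$ rounded to a multiple of $\xi$. All summaries take polynomially many values.

Estimate the law of each $Y_A$ within $\xi$. The hypothesis draws $Z_W$ from its estimated law. Working downwards, it then draws each $Y_A$ given $Z_A$ from the estimated conditional law. This is a MET.

**Lemma 16** *The hypothesis is within $O(n\xi/\tau)$ of the law of $X_W$.*

**Proof:** Fix a set $A$ at which rounding takes place, and apply Observation 6 to $(X_A,X_{W\setminus A})$. Write $\psi(g)$ for the sum of $g$ against $\psi$. Since $|\mathrm{cov}(f,g)|\ge\tau/8$ and $\|\phi\|\|\psi\|\le3$, we have $\|\psi\|=O(|\psi(g)|/\tau)$.

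Let $R$ be the channel which maps $Y_A$ to $Z_A$ and then redraws $Y_A$ from its true conditional law. It fixes $P_{Y_A}$. Let $\phi'$ be the image of $\phi$ under $Y_A$. Summing the joint law against $g$ gives
$$|\psi(g)|\,\|\phi'-R\phi'\|\le\mathbb E\big|m-\mathbb E[m\mid Z_A]\big|+O(\xi)=O(\xi).$$
So applying $R$ changes the joint law of $(Y_A,X_{W\setminus A})$ by at most
$$\|\phi'-R\phi'\|\,\|\psi\|+O(\xi)=O(\xi/\tau).$$
Using the estimated conditional law adds $O(\xi)$.

Now expand the summaries one at a time, starting from the root. At each stage, the other summaries present are functions of $X_{W\setminus A}$. Each expansion therefore adds $O(\xi/\tau)$ to the distance from the true joint law of the current summaries. Being a channel, it does not enlarge the earlier error. □

**Proof of Lemma 10:** Lemmas 14, 15 and 16 give the probability of declining, the skeleton and the MET.

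The hypothesis produces $X_U$ and $X_G$ from $Z_U$ and $Z_G$ by independent channels. By Lemma 16,
$$\mathrm{dep}(U,G)-O(n\xi/\tau)\le\mathrm{dep}(Z_U,Z_G)\le\mathrm{dep}(U,G).$$
By the choice of $\xi$, an accurate estimate of the table of $(Z_U,Z_G)$ gives $\hat d$.

By Observation 5, the centred table has rank one. Suppose that it has $N$ columns, that we estimate it within $c\tau/N$, and that $\hat d\ge\tau$. Let $f$ indicate the positive entries of the estimated column of largest norm. Let $g$ indicate the positive entries of the sum of the rows selected by $f$. For an exact rank-one table this gives $\mathrm{dep}(f,g)=\mathrm{dep}(Z_U,Z_G)$. The chosen column has norm $\Omega(\tau/N)$, so the estimation error costs only a small constant fraction. Hence $\mathrm{dep}(f,g)\ge\tau/2$. □

### 2.5 Step 5: Grow the groups

Try each threshold $\sigma=\tau+s\kappa$, for $s=0,\dots,n^2-1$, until a run finishes. A run introduces the leaves in order. When leaf $i$ is introduced, it becomes the *active* group $U=\{i\}$, and the following loop is performed.

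1. Call $\mathrm{Join}(U,G)$ for every other group $G$, taking $\hat d=0$ if it declines. Select a group $G$ with the largest $\hat d$.
2. If $\hat d\ge\sigma+3\kappa/4$, merge $G$ into $U$ and repeat.
3. If $\hat d\le\sigma+\kappa/4$, or there is no other group, make $U$ inactive and go to the next leaf.
4. Otherwise, abandon this threshold.

As long as Lemma 10 applies, two facts hold. Any two inactive groups have dependence at most $\sigma+\kappa/3$. Every merge joins sets with dependence at least $\sigma+2\kappa/3$, so by Observation 9 every cut of a group has at least this dependence.

**Lemma 17** *The spans of the groups are always vertex-disjoint.*

**Proof:** A new leaf lies in no existing span. Suppose that the claim first fails when $U$ is merged with $G$. Then the path between their spans meets the span of an inactive group $H$ at an internal vertex of $T$. The path and the span each use at least two of the three edges at that vertex, so they share an edge.

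This edge separates $U$ from $G$. It divides $H$ into a part $H'$ on the side of $U$ and a part $H''$ on the side of $G$. By Equation 2,
$$\mathrm{dep}(U,H'')\,\mathrm{dep}(H',G)=\mathrm{dep}(U,G)\,\mathrm{dep}(H',H'').$$
The two facts above now give
$$\mathrm{dep}(U,H)\ge\mathrm{dep}(U,G)\,\frac{\sigma+2\kappa/3}{\sigma+\kappa/3}\ge\mathrm{dep}(U,G)+\kappa/3.$$
Both dependences were estimated within $\kappa/12$, so $G$ would not have been selected. □

**Lemma 18** *Some threshold is not abandoned.*

**Proof:** Consider the partitions of $\{1,\dots,i\}$ in which any two parts have dependence less than $\sigma$. They are closed under common refinement, so there is a finest one, $\Pi_\sigma(i)$. As $\sigma$ increases it becomes finer, and so it changes at most $i-1$ times. Hence one of our $n^2$ thresholds has $\Pi_\sigma(i)=\Pi_{\sigma+\kappa}(i)$ for every $i$.

Consider the run with this threshold while leaf $i$ is being processed. Every merge has joined sets with dependence at least $\sigma$, so each group lies inside a part of $\Pi_\sigma(i)$. If some group has dependence at least $\sigma+\kappa$ with $U$, the algorithm merges.

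Otherwise, any two groups have dependence less than $\sigma+\kappa$, so each group is a union of parts of $\Pi_{\sigma+\kappa}(i)$. The groups are then exactly the parts of $\Pi_\sigma(i)$. All their dependences are less than $\sigma$, and $U$ becomes inactive. □

**Proof of Theorem 2:** There are at most $n^5$ calls to Join. With probability at least $1-\delta$, every estimate is accurate and no call declines wrongly. By Lemmas 17 and 18, some run finishes. Any two of its groups have dependence at most $\sigma+\kappa/3\le2\tau$. Each group has a MET from its last merge, unless it is a single leaf, whose law we estimate directly. □

### 2.6 Proof of Theorem 1

It remains to prove Theorem 3. From here on, $j=3$. This assumption enters only through the following lemma.

**Lemma 19** *Suppose that three bits are independent given a three-valued variable. Then their joint third central moment is, in absolute value, at most twice the largest absolute covariance of two of them.*

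**Proof:** Let $h_1,h_2,h_3$ be the centred conditional means of the bits. They are bounded by $1$, and they lie in a space of dimension at most two with inner product $\mathbb E[hh']$. Among three lines in a plane, two make an angle of at most $60^\circ$. After renumbering,
$$|\mathbb E[h_1h_2]|\ge\tfrac12\sqrt{\mathbb E[h_1^2]\,\mathbb E[h_2^2]}\ge\tfrac12|\mathbb E[h_1h_2h_3]|.\qquad\square$$

A *formula* has independent inputs $Y_1,\dots,Y_k$, each of which produces a random bit. The bits are combined along a binary tree to give an output bit $b$. A gate receiving bits $y$ and $y'$ outputs $1$ with probability $g(y,y')$. Extend $g$ multilinearly to $[0,1]^2$, and put
$$D_1(y')=g(1,y')-g(0,y'),\qquad D_2(y)=g(y,1)-g(y,0).$$
The gate is *semi-monotone* if at least one of $D_1$ and $D_2$ does not change sign on $[0,1]$.

**Lemma 20** *In a formula with semi-monotone gates, let $F=\Pr(b=1\mid Y_1,\dots,Y_k)$. For every set $I$ of inputs,*
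$$2\,\mathbb E\big|F-\mathbb E[F\mid Y_I]\big|\le\sum_{i\notin I}\mathrm{dep}((b,Y_I),Y_i).$$

**Proof:** The $i$th term on the right equals $2\,\mathbb E|\mathbb E[F\mid Y_I,Y_i]-\mathbb E[F\mid Y_I]|$. Fixing $Y_I$ leaves a formula with the same gates, so we may assume that $I$ is empty.

We use induction, the case of one input being an equality. Write $F=g(F_1,F_2)$ and $m_l=\mathbb EF_l$, and suppose that $D_1$ does not change sign. Then
$$F-\mathbb EF=(F_1-m_1)D_1(F_2)+(F_2-m_2)D_2(m_1),$$
and $\mathbb E|D_1(F_2)|=|D_1(m_2)|$. By independence,
$$\mathbb E|F-\mathbb EF|\le|D_1(m_2)|\,\mathbb E|F_1-m_1|+|D_2(m_1)|\,\mathbb E|F_2-m_2|.$$
For an input of the first subformula, $\mathbb E[F\mid Y_i]-\mathbb EF=D_1(m_2)(\mathbb E[F_1\mid Y_i]-m_1)$. The corresponding identity holds for the second, with factor $D_2(m_1)$. This completes the induction. □

Fix $\eta\in(0,1)$ and put $\zeta=c\eta^7/n^6$. Let $S$ be a set of at least two leaves such that every edge of $T(S)$ has dependence at least $\eta$ across it. Root $T(S)$ in the middle of an edge, and let both halves of that edge carry its bit. For a rooted clade $A\neq S$, let $b_A$ be the bit above $A$. By Equation 1,
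$$\mathrm{Var}(b_A)\ge\eta/4,\qquad\|\Delta_{X_A}\|\ge2\eta,\qquad\eta\le\mathrm{dep}(b_A,X_A)\le1.\tag{5}$$

**Lemma 21** *Partition a rooted clade $A\ne S$ into rooted clades, with leaf strings $Y_1,\dots,Y_k$. Suppose that, at every vertex of the subtree of $A$ above these clades, the two child clades have dependence at most $\zeta$. Then the law of $(b_A,Y_1,\dots,Y_k)$ is within $\eta/(100n)$ of that of a formula with semi-monotone gates.*

**Proof:** Let $\nu=\zeta/\eta^4$. Take one of these vertices, with upper bit $b_0$ and lower bits $b_1$ and $b_2$. The dependence between its child clades $A_1$ and $A_2$ is $|\mathrm{cov}(b_1,b_2)|\,\|\Delta_{X_{A_1}}\|\,\|\Delta_{X_{A_2}}\|$. By Equation 5,
$$\Pr(b_1,b_2)=\Pr(b_1)\Pr(b_2)(1\pm4\nu).\tag{6}$$
The joint law of the inputs and the bits is
$$\prod_{\text{inputs}}\Pr(Y_i,\text{ its bit})\ \prod_{\text{vertices}}\Pr(b_0\mid b_1,b_2)\,\frac{\Pr(b_1,b_2)}{\Pr(b_1)\Pr(b_2)}.$$
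It is thus within $O(n\nu)$ of the formula with gates $g=\Pr(b_0=1\mid b_1,b_2)$.

Suppose that, for some gate, each of $D_1$ and $D_2$ is at least $\mu$ at one endpoint and at most $-\mu$ at the other. Then $D_2(p)=D_1(q)=0$ for some $p,q\in[\mu/2,1-\mu/2]$. If the gate receives independent bits with means $p$ and $q$, then its three bits are pairwise uncorrelated. Their third central moment has absolute value
$$|D_1(1)-D_1(0)|\,p(1-p)\,q(1-q)\ge\mu^3/8.$$

The true law of $(b_0,b_1,b_2)$ is a mixture of three product distributions. It remains one after reweighting by a function of $b_1$ times a function of $b_2$. By Equation 6, such a reweighting brings it within $O(\nu)$ of the law just described. Lemma 19 gives $\mu^3=O(\nu)$.

Consequently, each gate either is semi-monotone or has an endpoint value of $D_1$ or $D_2$ of size $O(\nu^{1/3})$. In the second case, change one entry of $g$ to make that value zero. The total change in the law is $O(n\nu^{1/3})$, which is at most $\eta/(100n)$ by the choice of $\zeta$. □

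**Lemma 22** *Partition the leaves so that any two parts have dependence at most $c\eta^9/n^8$. Then $S$ lies inside one part.*

**Proof:** Suppose not. Call a vertex *mixed* if its clade meets at least two parts. The root is mixed, and its child clades have dependence at least $\eta>\zeta$. Take a lowest mixed vertex whose child clades $A$ and $B$ have $\mathrm{dep}(A,B)>\zeta$.

Divide each of $A$ and $B$ into maximal rooted clades which lie inside one part, and call their leaf strings its inputs. Lemma 21 applies to both $A$ and $B$. In passing between the true law and the formula, each dependence changes by at most $3\eta/(100n)$.

Apply Lemma 20 to $A$ with $I$ empty. Its left side is then the dependence between the output and all the inputs. By Equation 5, some input $Y$ of $A$ has $\mathrm{dep}(b_A,Y)\ge\eta/(2n)$. Hence $\|\Delta_Y\|\ge(\eta/2n)\|\Delta_{X_A}\|$, where both differences are taken with respect to $b_A$. Choose an input $Y'$ of $B$ in the same way. By Equation 1,
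$$\mathrm{dep}(X_A,Y')\ge\frac{\zeta\eta}{2n},\qquad\mathrm{dep}(Y,Y')\ge\frac{\zeta\eta^2}{4n^2}.\tag{7}$$
So $Y$ and $Y'$ belong to the same part, say $Q$.

Since the vertex is mixed, we may assume that $A$ has an input $Y_0$ outside $Q$. Let $I$ be the set of inputs of $A$ in $Q$, and let $Y_{-0}$ denote all inputs of $A$ other than $Y_0$. The leaves outside $A$ depend on $X_A$ only through $b_A$. Since $Y_0$ is the string of a clade,
$$\mathrm{dep}(Y_0,(b_A,Y_{-0}))\ge\eta.$$
In the formula, this dependence equals
$$2\,\mathbb E\big|F-\mathbb E[F\mid Y_{-0}]\big|\le4\,\mathbb E\big|F-\mathbb E[F\mid Y_I]\big|.$$
By Lemma 20, some input $Y_i$ outside $Q$ therefore has $\mathrm{dep}((b_A,Y_I),Y_i)\ge\eta/(4n)$ under the true law.

Finally, apply Lemma 7 to the $0$-thin pair $((b_A,Y'),X_A)$, using the function $Y'$ and the first bound in Equation 7. It gives
$$\mathrm{dep}((Y',Y_I),Y_i)=\Omega(\zeta\eta^2/n^2)=\Omega(\eta^9/n^8).$$
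But $(Y',Y_I)$ lies in $Q$ and $Y_i$ lies in another part. This is a contradiction if the constant in the statement is small enough. □

**Proof of Theorem 3:** Let $\eta=\epsilon/(2n^2)$. Start with the set of all leaves. Whenever a current set $S$ has an edge in $T(S)$ with dependence less than $\eta$, split $S$ at that edge. There are fewer than $n$ splits, so the target is within $n\eta$ of the product of the laws of the final sets.

By Lemma 22, each final set lies inside one part of the given partition. Taking marginals, the law of each part is within $n\eta$ of the product of the laws of its final sets. The target is therefore within $n\eta+n^2\eta\le\epsilon$ of the product of the laws of the parts. □

**Proof of Theorem 1:** Apply Theorem 2 with $\tau=c\epsilon^9/n^{26}$, and attach the resulting METs to a new root with a single state. By Theorem 3, the target is within $\epsilon/2$ of the product of the laws of the groups. The hypothesis is within $n\tau\le\epsilon/2$ of that product. □

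## 3 Appendix

### 3.1 Proof of Theorem 4

Suppose that every array in $\Gamma$ has nonnegative rank at most three. The equality array has nonnegative rank two. At each internal vertex, take the index of a three-term decomposition as the state, and sum out the hidden bits. The result is a distribution proportional to a product of nonnegative edge matrices, each of rank at most two.

On a rooted tree, such a distribution is a MET whose transition matrices are diagonal rescalings of the edge matrices. Rows for states of probability zero can be filled with copies of other rows. So Theorem 1 applies, and its algorithm uses only statistical queries.

For the converse we use the following result of Seigal and Montúfar [13, Theorem 1.1 and Corollary 1.3]. A nonnegative $2\times2\times2$ array has nonnegative rank at most three if and only if, for at least one coordinate, the determinants of the two slices in that coordinate have a nonnegative product.

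Suppose that some array in $\Gamma$ has larger nonnegative rank. In each coordinate its two determinants have opposite signs, so some positive combination of the two slices is singular. Reweight the array by these combinations in all three coordinates, and normalise it. Every marginal on two bits is now singular, so the bits are pairwise independent. They are not mutually independent, since positive reweighting preserves nonnegative rank. The law is therefore
$$p_1p_2p_3\,(1+a\,h_1h_2h_3),\qquad a\ne0,$$
where $p_i$ is the law of the $i$th bit and $h_i$ is that bit standardised to mean $0$ and variance $1$. The reweighting can be absorbed into the edge matrices.

Place this array at every internal vertex of a tree whose leaves form a set $S$ of size $k$. Give each edge the matrix $1+a'hh'$, where $h$ and $h'$ are the standardised bits at its ends, and a leaf bit is read as a sign. A small constant $a'>0$ makes these matrices nonnegative. Attach the other $n-k$ leaves using equality vertices and all-ones matrices.

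When the product is expanded and the hidden bits are summed out, a term survives only if every hidden $h$ occurs twice or not at all. Since the tree is connected, only two terms survive. The distribution is
$$P_S(x)=2^{-n}\Big(1+\beta\prod_{i\in S}x_i\Big),\qquad\beta=a^{k-2}(a')^{2k-3}.$$

Take $k=\lceil\log n\rceil$ and $\epsilon=|\beta|/3$, which is at least an inverse polynomial in $n$. Distinct sets give distributions at distance $|\beta|$, so a hypothesis is $\epsilon$-close to at most one of them.

We finish with the standard argument for parities [9]. By Parseval's identity, the expectation of a query bounded by $1$ differs from its uniform expectation by more than the tolerance $s$ for at most $s^{-2}$ sets $S$. Answer each query with its uniform expectation whenever that is allowed. For a uniformly random $S$, an algorithm making $q$ queries then succeeds with probability at most $(qs^{-2}+1)/\binom nk$. When $s=1/\mathrm{poly}(n)$, constant success probability requires $q=n^{\Omega(\log n)}$. □
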